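# A Computational Threshold in ν for the Non–Convex Eν–SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Eν–SVM is known to have one critical value of its parameter ν, below which the reduced convex hulls of the classes intersect and training becomes non–convex. We ask whether there is a second one, inside the non–convex range, at which global optimization actually becomes difficult. For heavily overlapping isotropic Gaussian classes in high dimension $n$ we show that there is, and we locate it at $\nu_c\approx0.087$. For $\nu\ge\nu_c$, a linear–time algorithm reaches the global optimum to any fixed accuracy with a bounded number of matrix–vector products with the data. For $\nu<\nu_c$ this remains true exactly when the class separation is at least an explicit value. Below that value every algorithm needs $\Omega(n)$ products, whatever its computational power, and $n$ products suffice to read the whole data set. No complexity or replica assumptions are used.

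**Keywords:** Eν–SVM, reduced convex hulls, global optimization, query complexity, spin glasses

## 1. Introduction

Consider $m$ patterns $X_i\in\mathbb R^n$ with labels $y_i=\pm1$, and let $M_\pm=\{i:y_i=\pm1\}$. For $\eta=2/(\nu m)$, the reduced convex hulls of the classes are

$$\mathcal U_\pm=\Big\{\sum_{i\in M_\pm}\lambda_iX_i:\ \sum_{i\in M_\pm}\lambda_i=1,\ 0\le\lambda_i\le\eta\Big\}.$$

Barbero, Takeda and López (2015) showed that the Eν–SVM of Pérez-Cruz et al. (2003) is equivalent to the extended nearest–point problem (ERCH–NPP)

$$\min_{\|W\|=1}f(W),\qquad f(W)=\max_{X_\pm\in\mathcal U_\pm}W\cdot(X_--X_+).\tag{1}$$

Norms without a subscript are Euclidean. The problem is non–convex when the hulls overlap. Their RapMinos algorithm seeks a local minimum, starting from the difference of the class barycenters, and they leave global optimization open. A global method based on concavity cuts is due to Takeda and Sugiyama (2008), but it has no polynomial bound. Indeed, for symmetric data (1) contains the $\ell_1/\ell_2$ subspace distortion problem, whose inapproximability is studied by Bhattiprolu (2026).

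None of this distinguishes one non–convex value of ν from another. Yet ν is the fraction of the patterns that is averaged into each extreme point of a hull, so it controls how rough the hulls are. We therefore ask: *on typical overlapping data, how far can ν be lowered before the global optimum goes out of reach?*

For isotropic Gaussian classes our results are the following:

- We determine the value of the global optimum of (1).
- We propose the OrthoBary algorithm. Its first step is the initialization of RapMinos, and it reaches this value in linear time whenever $\nu\ge\nu_c$.
- We prove that no algorithm improves on OrthoBary by a fixed amount without making $\Omega(n)$ matrix–vector products.
- We find the exact boundary, in terms of ν and the class separation, between the problems needing $O(1)$ products and those needing $\Theta(n)$.

The closest earlier work comes from spin glasses. Franz et al. (2019) studied the hinge loss on the sphere by the replica method. Franz et al. (2017) predicted, for a related loss, that the type of glassy phase depends on the margin. A free energy formula for spherical perceptrons with bounded continuous potentials is given by OpenAI (2026). Message passing algorithms for such models were analyzed by El Alaoui and Sellke (2022), under a no–overlap–gap assumption, and by Montanari and Zhou (2024).

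For Gaussian spherical spin glasses, optimization by orthogonal increments and its relation to the concavity of $\xi''^{-1/2}$ are due to Subag (2021). The two–phase treatment of an external field is due to Sellke (2024). Huang and Sellke (2022) proved that the resulting value is optimal among Lipschitz algorithms, and Huang, Sellke and Sun have announced an analogue for perceptrons. Our algorithm borrows these ideas, and its value (7) has the same form as theirs. What we add is an unconditional determination of when the Eν–SVM attains this value, and a lower bound that assumes no stability and allows a number of iterations proportional to $n$.

Section 2 describes the model and states the main result. Section 3 analyzes the global optimum, Section 4 develops the algorithm, and Section 5 proves the lower bound. Section 6 discusses accuracy and other norms, and Section 7 concludes.

## 2. Geometry of Overlapping Reduced Hulls

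Fix $\nu\in(0,1)$ and a separation $s\ge0$. Let $|M_+|=|M_-|=m/2$, and let the patterns be independent with

$$X_i\sim\mathcal N\big(y_i\,s\sqrt{n/m}\;\theta,\ I_n\big),$$

where θ is an unknown unit vector. All limits are taken as $n\to\infty$ and $m/n\to\infty$, the latter arbitrarily slowly. "With high probability" means with probability tending to one. Constants may depend on ν and $s$. We use the standard inequalities of Dudley, Hoeffding and Sudakov–Fernique, Gaussian concentration and the VC bound, as stated in Vershynin (2018).

The difference of the barycenters has law

$$2\sqrt{n/m}\,\big(s\theta+\mathcal N(0,I_n/n)\big).\tag{2}$$

Thus this is the scale at which separation and sampling noise compete.

Write φ and Φ for the standard normal density and distribution function, and put

$$\kappa=\Phi^{-1}(1-\nu),\qquad \ell(t)=(t-\kappa)_+,\qquad h=\nu s.$$

Let $A$ be the matrix with rows $-y_iX_i$. Then $A=G-s\sqrt{n/m}\,\mathbf 1\theta^\top$, where $G$ has independent standard normal entries.

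To first order, each reduced hull is a ball of radius $\varphi(\kappa)/\nu$. This contributes the same amount to $f(W)$ in every direction, so we remove it and define the **gain** of a unit vector by

$$f(W)=\frac2\nu\Big(\varphi(\kappa)-\sqrt{n/m}\ \Gamma(W)\Big).\tag{3}$$

Problem (1) is the maximization of Γ. We compare the gain with

$$H(W)=h\,\theta\cdot W-\frac1{\sqrt{nm}}\sum_{i=1}^m\big(\ell((GW)_i)-\mathbb E\ell(g)\big),\qquad g\sim\mathcal N(0,1).$$

**Lemma 1** *We have $\sup_{\|W\|=1}|\Gamma(W)-H(W)|=O_P(\sqrt{n/m})$.*

**Proof** By linear programming duality, which gives the ERCH–Margin form of the problem,

$$f(W)=-2s\sqrt{n/m}\,\theta\cdot W+\sum_\pm\min_tF_\pm(t),\qquad F_\pm(t)=t+\eta\sum_{i\in M_\pm}((GW)_i-t)_+.$$

Replacing both minima by the values at $t=\kappa$ turns Γ into $H$, since $\mathbb E\ell(g)=\varphi(\kappa)-\kappa\nu$.

By the VC bound for half–spaces, the one–sided derivatives of $F_\pm$ differ from $1-(1-\Phi(t))/\nu$ by $O_P(\sqrt{n/m})$, uniformly in $t$ and $W$. Hence the minimizers are within $O_P(\sqrt{n/m})$ of κ, and the slopes at κ have the same order. By convexity, $0\le F_\pm(\kappa)-\min F_\pm=O_P(n/m)$ uniformly in $W$. ■

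**Lemma 2** *For fixed $\gamma\in(0,2]$, the supremum of $|H(W)-H(W')|$ over unit vectors at distance at most γ is bounded by $C\gamma\sqrt{\log(4/\gamma)}$, both in expectation and with high probability.*

**Proof** Since ℓ is 1–Lipschitz, the centered increments of $H$ have subgaussian norm at most $C\|W-W'\|/\sqrt n$. Dudley's inequality bounds the expectation. The supremum is a $2/\sqrt n$–Lipschitz function of $G$, so it concentrates. ■

In particular Γ is uniformly $O_P(1)$. With high probability $f>0$ on the sphere, so the hulls overlap and every fixed ν is in the non–convex range. A random direction has gain $o_P(1)$.

**Definition 3** *A pass is the evaluation of one product $Av$ or $A^\top u$. An algorithm may choose each query at random and as an arbitrary function of the previous answers. Its output is a unit vector.*

One pass evaluates $f(W)$, and a second gives a subgradient. Reading a single pattern is also a pass. All accesses to the data made by RapMinos and by subgradient projection are of this form.

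For standard normal $g,g'$ with correlation $q$, let $\xi(q)=\operatorname{Cov}(\ell(g),\ell(g'))$. Gaussian differentiation gives

$$\xi'(q)=\mathbb P(g>\kappa,\ g'>\kappa),\qquad \xi''(q)=\frac{e^{-\kappa^2/(1+q)}}{2\pi\sqrt{1-q^2}}.\tag{4}$$

If $\kappa^2\le\sqrt6-2$, put $q_*=0$. Otherwise let $q_*$ be the unique root in $(0,1)$ of

$$z^2+2(2-q)z=2+q^2,\qquad z=\kappa^2\,\frac{1-q}{1+q}.\tag{5}$$

The critical separation is

$$s_c(\nu)=\frac1\nu\sqrt{\big(q_*\xi''(q_*)-\xi'(q_*)\big)_+}\ .\tag{6}$$

**Theorem 4** *There is $\nu_c\in(0,1/2)$ such that $s_c(\nu)=0$ if and only if $\nu\ge\nu_c$. Moreover:*

*(a) If $s\ge s_c(\nu)$, then for every $\varepsilon\in(0,1)$ OrthoBary makes $O(\varepsilon^{-4/3})$ passes and, with high probability, returns $W$ with $\Gamma(W)\ge\max\Gamma-\varepsilon$.*

*(b) If $s<s_c(\nu)$, there are $c,\varepsilon_0>0$ such that every algorithm making at most $cn$ passes has $\Gamma(W)\le\max\Gamma-\varepsilon_0$ with high probability.*

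Since $n$ passes reveal $A$, the order in (b) is optimal. Numerical evaluation of (4)–(6) gives $\nu_c\approx0.087$, $s_c(0.05)\approx1.6$ and $s_c(0.01)\approx7.0$. The proofs do not use these numerical values.

## 3. Structure of the Global Optimum

Put $\zeta=h^2+\xi'$. For continuous non–increasing $\psi:[0,1]\to[0,\infty)$, define

$$\mathcal P(\psi)=\frac12\Big[\zeta(0)\psi(0)+\int_0^1\Big(\zeta'\psi+\frac1\psi\Big)dq\Big].$$

Let $\Gamma^*$ be the infimum of $\mathcal P$ over those ψ that are also **concave**.

**Theorem 5** *Both $\max\Gamma$ and $\max H$ converge in probability to $\Gamma^*$.*

The proof is a comparison with a spherical spin glass, and is given in Appendix A.

We will see that algorithms with few passes attain the infimum of $\mathcal P$ *without* the concavity constraint. By (4), $\zeta'$ is strictly increasing on $[0,1)$, so $q\zeta'(q)-\zeta(q)$ increases strictly from $-\zeta(0)<0$ to $+\infty$. Let $\hat q$ be its zero and put $\tau=\zeta'(\hat q)$. The line $\tau q$ is tangent to ζ at $\hat q$ and lies strictly below it elsewhere. Define

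$$\hat\psi(q)=\zeta'(\max\{q,\hat q\})^{-1/2},\qquad \Gamma_{\rm alg}=\int_0^1\frac{dq}{\hat\psi}=\hat q\sqrt\tau+\int_{\hat q}^1\sqrt{\zeta'}\,dq,\tag{7}$$

with $\hat\psi(1)=0$. Using $\zeta(\hat q)=\tau\hat q$, we find $\mathcal P(\hat\psi)=\Gamma_{\rm alg}$.

**Proposition 6** *We have $\Gamma_{\rm alg}\le\Gamma^*$, with equality if and only if $\hat\psi$ is concave.*

**Proof** For non–increasing ψ, integration by parts gives

$$\zeta(0)\psi(0)+\int_0^{\hat q}(\zeta'-\tau)\psi\,dq=\int_0^{\hat q}(\zeta(q)-\tau q)\,d(-\psi)\ge0.$$

Therefore

$$\mathcal P(\psi)\ge\frac12\int_0^1\Big(\frac{\psi}{\hat\psi^2}+\frac1\psi\Big)dq=\Gamma_{\rm alg}+\frac12\int_0^1\frac{(\psi-\hat\psi)^2}{\psi\hat\psi^2}\,dq.$$

This proves the inequality, and equality follows if $\hat\psi$ is concave. Conversely, suppose that concave functions $\psi_j$ satisfy $\mathcal P(\psi_j)\to\Gamma_{\rm alg}$. The last integral tends to zero, so a subsequence converges to $\hat\psi$ almost everywhere. Being continuous, $\hat\psi$ is then concave. ■

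For the hinge loss the concavity condition can be resolved exactly. The calculation is in Appendix B.

**Proposition 7** *The function $\hat\psi$ is concave if and only if $s\ge s_c(\nu)$. There is $\nu_c\in(0,1/2)$ such that $s_c(\nu)=0$ exactly for $\nu\ge\nu_c$.*

## 4. The OrthoBary Algorithm

RapMinos moves along the unit sphere. The ORTHOgonalized BARYcenter (OrthoBary) algorithm starts at the origin and reaches the sphere only in its last step. Its iterates satisfy $\|W^k\|^2=q_k$ for a schedule $0=q_0<q_1<\dots<q_K=1$.

### 4.1 Updating Direction

A negative subgradient of $f$ is the difference of the barycenters of the margin errors of the two classes. Inside the ball it is not yet decided which patterns will be margin errors. We therefore weight each pattern by the probability that it becomes one, if the remaining squared length is spent in a random Gaussian direction. The resulting vector is then made orthogonal to all earlier steps.

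> **Algorithm 1** OrthoBary method for ERCH–NPP
>
> Inputs: data $(X,y)$, parameter ν, schedule $(q_k)$. Initialization: $W^0=0$.
>
> For $k=1,\dots,K$:
> 1. Weights: $\lambda^k_i=\Phi\big(((AW^{k-1})_i-\kappa)/\sqrt{1-q_{k-1}}\big)$.
> 2. Direction: let $v_k$ be the normalized component of $\sum_i\lambda_i^ky_iX_i=-A^\top\lambda^k$ orthogonal to $v_1,\dots,v_{k-1}$.
> 3. Update: $W^k=W^{k-1}+\sqrt{q_k-q_{k-1}}\;v_k$.
>
> Return $W^K$.

Since $\lambda^1=\nu\mathbf 1$, the first direction is the difference of the class barycenters. The algorithm makes at most $2K$ passes and takes $O(mn)$ operations for fixed $K$.

### 4.2 Geometry of the Explored Directions

Both our upper and lower bounds use Gaussian conditioning, in the manner of Bolthausen (2014) and of the query lower bounds of Simchowitz et al. (2018).

An *exploration* of $G$ consists of $K<n$ adaptively chosen steps, each of one of two types:

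- In a **free** step, we set $u_k=0$ and $r_k=0$, and choose a unit vector $v_k$ orthogonal to the earlier $v_j$.
- In a **forced** step, we choose a unit vector $u_k$ orthogonal to the earlier $u_j$ and observe $G^\top u_k$. Its component orthogonal to the earlier $v_j$ is written $-r_kv_k$, with $r_k>0$ and $\|v_k\|=1$.

In both cases we then observe $Gv_k$. Let $\Pi_k$ be the orthogonal projection onto the span of $u_1,\dots,u_k$.

**Lemma 8** *On an enlarged probability space there are a filtration $(\mathcal F_k)$ containing the observations, and $\mathcal F_k$–measurable standard normal vectors $g_k\in\mathbb R^m$, such that $u_k$ is $\mathcal F_{k-1}$–measurable, $g_k$ is independent of $\mathcal F_{k-1}$, and*

$$Gv_k=-r_ku_k+(I-\Pi_k)g_k.$$

*At a forced step, $r_k^2$ is conditionally chi–squared with $n-k+1$ degrees of freedom.*

*The same holds for an exploration of $A$ whose first step is forced with $u_1=\mathbf 1/\sqrt m$, except that then $r_1^2/n\to1+s^2$ in probability.*

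**Proof** Include any auxiliary randomness in $\mathcal F_0$. We claim by induction that, given the past, the block of $G$ between the orthogonal complements of the earlier $u_j$ and $v_j$ is a standard normal matrix.

In bases determined by the past, a forced step reveals one row of this block. This gives the law of $r_k$ and leaves the other rows unchanged in law. In either type of step, $(I-\Pi_k)Gv_k$ is one column of the remaining block, and is independent of the other columns. This proves the claim. Adding to this column an independent standard normal vector in the range of $\Pi_k$ defines $g_k$.

By construction $G^\top u_j$ lies in the span of $v_1,\dots,v_j$, so $\Pi_kGv_k=-r_ku_k$. Finally, $A=G-s\sqrt n\,u_1\theta^\top$ differs from $G$ only in the row revealed first. ■

For a deterministic unit vector $c\in\mathbb R^K$, write

$$q_k=\sum_{j\le k}c_j^2,\qquad S^k=\sum_{j\le k}c_jg_j,\qquad \Lambda_i^k=\mathbb P(S_i^K>\kappa\mid\mathcal F_k).$$

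Thus $\Lambda_i^k=\Phi((S_i^k-\kappa)/\sqrt{1-q_k})$ when $q_k<1$, and $\Lambda_i^K$ is the indicator of $S_i^K>\kappa$. These martingales are independent and identically distributed over $i$. Two conditionally independent continuations of $S_i^j$ have correlation $q_j$, so

$$\mathbb E\Lambda_i^j\Lambda_i^k=\xi'(q_j)\qquad(j\le k).\tag{8}$$

### 4.3 Convergence Analysis

**Proposition 9** *For a fixed schedule, with the convention $\zeta(q_{-1})=0$, we have in probability*

$$\Gamma(W^K)\to\sum_{k=1}^K\sqrt{(q_k-q_{k-1})\big(\zeta(q_{k-1})-\zeta(q_{k-2})\big)}.\tag{9}$$

**Proof** Let $c_k=\sqrt{q_k-q_{k-1}}$, and let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of $\lambda^1,\lambda^2,\dots$. As long as the $\lambda^k$ are linearly independent, the algorithm is an exploration of $A$ by forced steps. If independence fails, continue the exploration arbitrarily.

By Lemma 8, and since $\|\Pi_jg_j\|=O_P(1)$,

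$$AW^k=S^k-\sum_{j\le k}c_jr_ju_j+O_P(1),\tag{10}$$

where errors in vectors are measured in Euclidean norm. In particular $\|AW^k-S^k\|=O_P(\sqrt n)=o_P(\sqrt m)$. The weights are Lipschitz functions of $AW^{k-1}$, so $\lambda^k=\Lambda^{k-1}+o_P(\sqrt m)$.

Put $\Lambda^{-1}=0$, $b_1=\nu$, and $b_k=\sqrt{\xi'(q_{k-1})-\xi'(q_{k-2})}>0$ for $k\ge2$. By (8) and the law of large numbers, the vectors $(\Lambda^{k-1}-\Lambda^{k-2})/(b_k\sqrt m)$ are asymptotically orthonormal. Inductively, linear independence holds with high probability, and

$$u_k=\frac{\Lambda^{k-1}-\Lambda^{k-2}}{b_k\sqrt m}+o_P(1),\qquad \frac{u_k\cdot\Lambda^K}{\sqrt m}\to b_k.$$

Let $W=W^K$ and $x=GW-S^K$. By (10),

$$x=-\sum_kc_kr_ku_k+s\sqrt n\,(\theta\cdot W)u_1+O_P(1).$$

If $S_i^K$ and $S_i^K+x_i$ lie on different sides of κ, then for any $\gamma>0$ either $|S_i^K-\kappa|\le\gamma$ or $|x_i|>\gamma$. As $\|x\|^2=O_P(n)$, this happens for $o_P(m)$ indices. The Cauchy–Schwarz inequality gives

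$$\sum_i\ell(S_i^K+x_i)=\sum_i\ell(S_i^K)+x\cdot\Lambda^K+o_P(\sqrt{nm}).$$

The first sum on the right is $m\mathbb E\ell(g)+O_P(\sqrt m)$. Hence

$$H(W)=(h-s\nu)\,\theta\cdot W+\sum_kc_kb_k\frac{r_k}{\sqrt n}+o_P(1).$$

Here $h=s\nu$, while $b_1r_1/\sqrt n\to\sqrt{\zeta(0)}$ and $r_k/\sqrt n\to1$ for $k\ge2$. Lemma 1 concludes the proof. ■

### 4.4 Stepsize Selection

**Theorem 10** *For every $\varepsilon\in(0,1)$ there is a schedule with $K=O(\varepsilon^{-4/3})$ such that $\Gamma(W^K)\ge\Gamma_{\rm alg}-\varepsilon$ with high probability.*

**Proof** For $k\le J$ take $q_k=\zeta(q_{k-1})/\tau$. By tangency, this sequence increases to $\hat q$. Since $\zeta''$ is bounded away from zero on $[q_1,\hat q]$, the distances $d_k=\hat q-q_k$ satisfy $d_{k+1}\le d_k-c\,d_k^2$ for $k\ge1$ and some $c>0$. Thus $d_J=O(1/J)$. Each of these terms of (9) equals $\sqrt\tau(q_k-q_{k-1})$, so they add up to $\sqrt\tau\,q_J$.

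Next divide $[q_J,1]$ into equal steps of length γ. For $k\ge J+2$, the Cauchy–Schwarz inequality bounds the $k$th term of (9) below by $\int_{q_{k-2}}^{q_{k-1}}\sqrt{\zeta'}$. Since $\sqrt{\zeta'(q)}=O((1-q)^{-1/4})$, the whole sum is at least

$$\sqrt\tau\,q_J+\int_{q_J}^{1-\gamma}\sqrt{\zeta'}\,dq\ \ge\ \Gamma_{\rm alg}-O(1/J)-O(\gamma^{3/4}).$$

Take $J$ a large multiple of $1/\varepsilon$ and γ a small multiple of $\varepsilon^{4/3}$. ■

The schedule depends only on ν, $s$ and ε. By (2), the first pass also provides a consistent estimate of $s$.

## 5. Optimality of the Algorithm

The reason OrthoBary cannot be improved is the following. A step gains only to the extent that its query correlates with the final set of margin errors. When squared length $q$ has been spent, the predictable part of the indicator of that set has squared norm about $m\xi'(q)$. All earlier queries must share this budget.

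**Theorem 11** *For every $\varepsilon>0$ there is $c_0>0$ such that every algorithm making at most $c_0n$ passes has $\Gamma(W)\le\Gamma_{\rm alg}+\varepsilon$ with high probability. This holds even if the algorithm knows θ.*

**Proof** Given θ, passes over $A$ and over $G$ are equivalent. We simulate the algorithm by an exploration of $G$.

Begin with the free step $v_1=\theta$. Answer a query $Gv$ by a free step along the new component of $v$, and a query $G^\top u$ by a forced step along the new component of $u$. Make a last free step along the new component of the output, and pad with free steps to a deterministic length $K\le c_0n+2$. The output then has the form $W_c=\sum_kc_kv_k$ for a random unit vector $c$.

First fix a deterministic unit vector $c$ and a number $\delta\in(0,1)$, and use the notation of Section 4.2. Lemma 8 gives

$$GW_c=S^K-\sum_kc_kr_ku_k-R,\qquad R=\sum_kc_k\Pi_kg_k.$$

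Suppose $K\le\delta n/2$. We claim that the following bounds all hold, except with probability $C^Ke^{-c_\delta n}$ for some $c_\delta>0$:

1. $|r_k/\sqrt n-1|\le\delta$ at every forced step.
2. $|\sum_i(\ell(S_i^K)-\mathbb E\ell(g))|\le\delta\sqrt{nm}$.
3. $\|R\|\le\delta\sqrt n$.
4. $\|\Pi_k\Lambda^K\|^2\le m(\xi'(q_{k-1})+\delta)$ for every $k$.

The first two follow from Gaussian concentration.

For the third, fix a unit vector $b\in\mathbb R^K$. Then

$$\sum_jb_j\,u_j\cdot R=\sum_kc_k\Big(\sum_{j\le k}b_ju_j\Big)\cdot g_k.$$

The summands are conditionally centered Gaussians with variances at most $c_k^2$, so the sum is 1–subgaussian. Since $\|R\|^2=\sum_j(u_j\cdot R)^2$, a union bound over a $1/2$–net of at most $5^K$ vectors $b$ proves the bound.

For the fourth, write

$$\|\Pi_k\Lambda^K\|\le\|\Lambda^{k-1}\|+\|\Pi_k(\Lambda^K-\Lambda^{k-1})\|.$$

By (8) and Hoeffding's inequality, $\|\Lambda^{k-1}\|^2\le m(\xi'(q_{k-1})+\delta/4)$ except with probability $e^{-\delta^2m/8}$. Given $\mathcal F_{k-1}$, the projection $\Pi_k$ is fixed and has rank at most $K$. The coordinates of $\Lambda^K-\Lambda^{k-1}$ are conditionally independent, centered and bounded by one. Hoeffding's inequality and a $1/2$–net bound the second term by $\delta\sqrt m/4$, except with probability $5^Ke^{-\delta^2m/128}$. As $\|\Lambda^{k-1}\|\le\sqrt m$, the claim follows.

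Assume these four bounds. Put $a_1=h$ and $a_k=u_k\cdot\Lambda^K/\sqrt m$ for $k\ge2$, recalling that $u_1=0$. Convexity gives $\ell(S_i^K+x)\ge\ell(S_i^K)+x\Lambda_i^K$ for every $x$. Consequently

$$H(W_c)\le\sum_kc_ka_k+3\delta,\qquad B_k:=\sum_{j\le k}a_j^2\le\zeta(q_{k-1})+\delta.$$

Whenever $c_k\ne0$ we have $q_{k-1}<1$, and

$$2c_ka_k\le\frac{c_k^2}{\hat\psi(q_{k-1})}+a_k^2\hat\psi(q_{k-1}).$$

As $\hat\psi$ is non–increasing, the first terms on the right add up to at most $\int_0^1dq/\hat\psi$. For the second terms, summation by parts and $\hat\psi(1)=0$ give

$$\sum_ka_k^2\hat\psi(q_{k-1})=\sum_kB_k\big(\hat\psi(q_{k-1})-\hat\psi(q_k)\big)\le\int_0^1(\zeta+\delta)\,d(-\hat\psi).$$

The last integral equals $(\zeta(0)+\delta)\hat\psi(0)+\int_0^1\zeta'\hat\psi\,dq$. Hence

$$H(W_c)\le\mathcal P(\hat\psi)+C\delta=\Gamma_{\rm alg}+C\delta.\tag{11}$$

It remains to allow a random $c$. Choose γ so that the bound in Lemma 2 is below $\varepsilon/3$, and δ so that $C\delta<\varepsilon/3$. The unit sphere of $\mathbb R^K$ has a γ–net of size at most $(3/\gamma)^K$. If $c_0$ is small enough, (11) holds on the whole net with high probability. Since $c\mapsto W_c$ is an isometry, Lemmas 1 and 2 extend the bound to the gain of every $W_c$. ■

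**Proof of Theorem 4** Proposition 7 provides $\nu_c$. By Propositions 6 and 7, $\Gamma_{\rm alg}=\Gamma^*$ when $s\ge s_c(\nu)$, and $\Gamma_{\rm alg}<\Gamma^*$ otherwise. Part (a) follows from Theorems 5 and 10. Part (b) follows from Theorems 5 and 11, with $\varepsilon_0=(\Gamma^*-\Gamma_{\rm alg})/2$. ■

## 6. Consequences for Training

### 6.1 Quality of the Global Minimum

The rule $\operatorname{sign}(W\cdot X)$ has test error $\Phi(-s\sqrt{n/m}\,\theta\cdot W)$, so its quality is measured by $\theta\cdot W$. By (2), the normalized barycenter difference has $\theta\cdot W\to s/\sqrt{1+s^2}$. Throughout the tractable phase, the global optimum is worse than this starting point.

**Corollary 12** *Let $s\ge s_c(\nu)$ and $s>0$. Global minimizers $W^*$ of (1) satisfy, in probability,*

$$\theta\cdot W^*\to\frac{\nu s}{\sqrt\tau}<\frac{s}{\sqrt{1+s^2}}.$$

**Proof** Replacing $h$ by a nearby $h'$ adds $(h'-h)\,\theta\cdot W$ to $H$. Apply Theorem 5 at $h$ and at $h'$, using the same concave function $\hat\psi$ to bound the value at $h'$. This gives

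$$(h'-h)\,\theta\cdot W^*\le\tfrac12(h'^2-h^2)\hat\psi(0)+o_P(1).$$

Letting $h'$ approach $h$ from both sides yields $\theta\cdot W^*\to h\hat\psi(0)=\nu s/\sqrt\tau$. Finally, $\tau=\zeta(\hat q)/\hat q>\zeta(0)=\nu^2(1+s^2)$. ■

### 6.2 Other Regularization Norms

Barbero et al. (2015) also allow the constraint $\|W\|_p=1$. For $p>2$ the threshold disappears, because the solution collapses onto a single feature.

**Proposition 13** *Fix $p\in(2,\infty]$. Let $D$ be the barycenter difference, let $j$ maximize $|D_j|$, and let $e_j$ be the corresponding coordinate vector. For every ν and $s$,*

$$f(\operatorname{sign}(D_j)e_j)\le\min_{\|W\|_p=1}f(W)+o_P(\sqrt{n/m}).$$

**Proof** A minimizer $W^*$ has $\|W^*\|\ge1$ and $f(W^*)\le f(e_1)$. By (3) and the homogeneity of $f$, we get $\|W^*\|\to1$.

For finite $p$ we have $1\le\|W^*\|_\infty^{p-2}\|W^*\|^2$, so in all cases $\|W^*\|_\infty\to1$. Hence $W^*$ is within $o_P(1)$ of a signed coordinate vector. A union bound gives $H(\pm e_i)=\pm h\theta_i+o_P(1)$ uniformly in $i$. By Lemmas 1 and 2,

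$$\Gamma(W^*/\|W^*\|)\le h\|\theta\|_\infty+o_P(1).$$

By (2), the proposed vector attains this gain up to $o_P(1)$. It remains to note that $f(W^*)\ge f(W^*/\|W^*\|)$ when $f>0$. ■

## 7. Conclusions and Further Work

For overlapping isotropic Gaussian classes, the Eν–SVM loses tractability much later than it loses convexity. All fixed values of ν give non–convex problems, yet a bounded number of passes solves them down to $\nu_c\approx0.087$. Below this value, the number of passes jumps to order $n$ as the separation crosses $s_c(\nu)$.

The result has three limitations. Accuracy is measured on the scale $\sqrt{n/m}$ on which $f$ varies, and the exact optimal vertex is not identified. The lower bound concerns passes, so it does not exclude a polynomial–time algorithm that reads the entire matrix. Finally, the boundary (6) is exact only as $m/n\to\infty$.

Finding the boundary at a fixed ratio $m/n$ remains open. So does the case $1\le p<2$, where we expect the problem to behave as an Ising spin glass.

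## Appendix A. Proof for Theorem 5 (Value of the Global Optimum)

We use the following theorem of Jagannath and Tobasco (2017); see also Chen and Sen (2017). Let $\xi_0(q)=\sum_{j=2}^J\gamma_j^2q^j$ be non–zero, and let $\mathcal H_0$ be the centered Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $\xi_0(W\cdot W')/n$. For $h_0\ge0$,

$$\mathbb E\max_W\{\mathcal H_0(W)+h_0\theta\cdot W\}\to\frac12\inf_\psi\Big[h_0^2\psi(0)+\int_0^1\Big(\xi_0''\psi+\frac1\psi\Big)dq\Big].\tag{12}$$

The infimum is over continuous, non–negative, non–increasing, concave functions.

**The Gaussian model.** Let $\mathcal H$ be the centered Gaussian process with covariance $\xi(W\cdot W')/n$. The Hermite expansion of ℓ gives

$$\xi(q)=\sum_{j\ge1}\gamma_j^2q^j,\qquad \gamma_1^2=\nu^2,\qquad \sum_jj\gamma_j^2=\nu.$$

Split $\mathcal H$ into independent parts of degree one, of degrees $2$ to $J$, and of higher degree. Put $t_J=\sum_{j>J}j\gamma_j^2$.

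The part of degree one combines with $h\theta$ into a field whose norm tends to $\sqrt{h^2+\nu^2}=\sqrt{\zeta(0)}$. By rotational invariance, (12) applies to the first two parts together with this field. Call the resulting functional $\mathcal P_J$.

Since $1-q^j\le j(1-q)$, the Sudakov–Fernique inequality bounds the expected maximum of the last part by $\sqrt{t_J}$. Moreover,

$$0\le\mathcal P(\psi)-\mathcal P_J(\psi)\le\tfrac12t_J\psi(0)\le\frac{t_J}{\zeta(0)}\mathcal P_J(\psi).$$

Letting $J\to\infty$ shows that $\mathbb E\max\{\mathcal H(W)+h\theta\cdot W\}\to\Gamma^*$.

**Comparison with the data.** We use Lindeberg's replacement method, as applied to spin glasses by Chatterjee (2005). Fix a γ–net $\mathcal N$ of the sphere with at most $(3/\gamma)^n$ points. For fixed $b>0$ and $\beta=bn$, set

$$F(x)=\frac1\beta\log\sum_{W\in\mathcal N}e^{\beta(h\theta\cdot W+x_W)}.$$

This differs from the maximum over $\mathcal N$ by at most $b^{-1}\log(3/\gamma)$.

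The centered part of $H$ is a sum of $m$ independent processes. Replace them one at a time by independent centered Gaussian processes with the same covariance. Let $Y$ be either version of one summand, and let $x$ be the sum of the others. The Taylor terms of $F(x+Y)$ up to order two have the same expectation in both versions.

Write $\langle\cdot\rangle_t$ for the average over $\mathcal N$ with the exponential weights defining $F(x+tY)$. The third derivative in $t$ is $\beta^2$ times a third central moment. By Jensen's inequality, its absolute value is at most

$$8\beta^2\langle|Y|^3\rangle_t\le8\beta^2\langle|Y|^3e^{t\beta Y}\rangle_0\,\langle e^{-t\beta Y}\rangle_0.$$

The weights at $t=0$ are independent of $Y$. Each $\sqrt{nm}\,Y_W$ has bounded subgaussian norm, and $\beta/\sqrt{nm}\to0$. Hölder's inequality therefore bounds the expectation by $C\beta^2(nm)^{-3/2}$ for $t\in[0,1]$. The $m$ replacements change $\mathbb EF$ by at most $Cb^2\sqrt{n/m}\to0$.

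The expectation bound in Lemma 2 also holds for $\mathcal H$, again by Dudley's inequality. Letting $n\to\infty$, then $b\to\infty$, and then $\gamma\to0$, we obtain $\mathbb E\max H\to\Gamma^*$. Finally, $\max H$ is $n^{-1/2}$–Lipschitz in $G$, so it concentrates. Lemma 1 gives the same limit for $\max\Gamma$. ■

## Appendix B. Proof for Proposition 7 (Location of the Threshold)

Let $\omega=\xi''^{-1/2}$, and let $z$ be as in (5). Differentiating (4) gives

$$(\log\omega)'=-\frac{q+z}{2(1-q^2)},\qquad(\log\omega)''=\frac{2z(1-q)-1-q^2}{2(1-q^2)^2}.$$

Therefore

$$4(1-q^2)^2\,\frac{\omega''}{\omega}=z^2+2(2-q)z-2-q^2.\tag{13}$$

The right side is strictly decreasing in $q$. It equals $-3$ at $q=1$, and is positive at $q=0$ exactly when $\kappa^2>\sqrt6-2$. Thus $q_*$ is well defined, and ω is concave on $[q,1]$ exactly when $q\ge q_*$.

The function $\hat\psi$ is constant up to $\hat q$ and equals the decreasing function ω afterwards. It is therefore concave exactly when $\hat q\ge q_*$. This is equivalent to $q_*\zeta'(q_*)\le\zeta(q_*)$, that is, to $s\ge s_c(\nu)$.

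It remains to determine when $s_c$ vanishes, so let $s=0$.

**The case $\kappa\ge0$.** Both $q_*$ and $\hat q$ are continuous in κ. By (13), $q_*$ is non–decreasing, vanishes at $\kappa=0$, and tends to one as $\kappa\to\infty$. On the other hand,

$$\frac{\xi'(q)}{\xi''(q)}=\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{\kappa(x+y)}{1+q}-\frac{x^2-2qxy+y^2}{2(1-q^2)}\Big)dx\,dy$$

is strictly decreasing in κ. Increasing κ thus makes $q\xi''-\xi'$ positive at its former zero, so $\hat q\in(0,1)$ is strictly decreasing. Hence there is a unique $\kappa_c>0$ such that $\hat q\ge q_*$ exactly for $0\le\kappa\le\kappa_c$.

**The case $\kappa<0$.** We show that $s_c=0$. This is clear if $q_*=0$. Otherwise (5) implies $z^2+4z\ge2$ at $q_*$, so $z\ge\sqrt6-2$. Since $\sqrt{1-q_*^2}=(1+q_*)\sqrt z/|\kappa|$,

$$q_*\xi''(q_*)\le\frac{|\kappa|e^{-\kappa^2/2}}{2\pi\sqrt z}\le\frac{e^{-1/2}}{2\pi\sqrt{\sqrt6-2}}<\frac14<\nu^2\le\xi'(q_*).$$

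The proposition follows with $\nu_c=1-\Phi(\kappa_c)$. ■
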